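# Monotone Neural Feedback for Networked Systems with Limited Damping: A Sharp Quarter-Power Law for the Settling Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monotone neural networks give network controllers that are stable by construction and that settle faster than linear ones in experiments. We determine how large this advantage can be in two problems with scalar nodes. In the first, only the edge feedback is trained, and the nodes are linear with a common damping-to-inertia ratio $a$. In the second, a communication-free neural-PI controller is trained, and the closed-loop ratio is capped at $a$. Initial outputs and loads are bounded, and the loads may fluctuate until time $0$ and are constant afterwards. Under a sufficiently large peak input limit $F$, the optimal worst-case error on a window starting at time $T$ is
$$\max\{e^{-aT},\;F^{-1/4}e^{-aT/2}\}$$
up to plant-dependent constants, on every connected graph. Four ReLU neurons per edge or integral function attain this order. On linear plants the best linear controller has error of order $e^{-aT/2}$, so without an input limit monotone nonlinearity exactly doubles the exponent.

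## I. Introduction

Vehicle platoons and power grids must bring the outputs of many subsystems into agreement under unknown loads. When the subsystems are equilibrium-independent passive, suitable increasing edge functions guarantee agreement [3], [4]. Cui, Jiang, Zhang and Shi [1] proposed to use this freedom for performance. They represent the edge functions and the terms of a proportional-integral (PI) controller by monotone neural networks, and then train them. In their experiments, learned edge functions produce faster agreement than hand-picked ones, and neural-PI control improves on optimized linear PI control. The approach has since been extended to multivariable controllers [2] and primal-dual controllers [5].

In these works stability is proved, whereas the transient improvement is measured numerically. Provable advantages of nonlinear over linear feedback are known for particular examples, using resets [6] or small ReLU networks [7]. Such examples do not identify the best performance available within the monotone class.

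A possible source of improvement is known from damped oscillators. A potential that is flatter than quadratic keeps more of the energy in kinetic form, where friction acts on it. Turner [8] computed this effect for power-law potentials, and Aujol, Dossal and Rondepierre [9] proved sharp rates of this kind for Nesterov's equation. Stiffening springs and clearances are also used in vibration absorbers [10]. The rates in [8], [9] rely on flatness at the equilibrium. In a network, an unknown load moves the equilibrium, and the feedback cannot be flat at all of these points while balancing the loads. This leads to the question:

*How small can training make the settling error of a monotone controller, compared with the best linear controller, and how much actuation does that take?*

**Contributions.** We answer this question for the late-window loss used to train edge functions in [1]. We treat edge feedback with a common damping ratio $a$, and communication-free neural-PI control with the ratio capped at $a$.

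1) We give an explicit two-slope controller with peak input $F$ and error $O(\max\{e^{-aT},F^{-1/4}e^{-aT/2}\})$, for all large $F$ and all $T$.
2) We prove a matching lower bound for all Lipschitz, strongly increasing feedback functions. Its first term holds trajectory by trajectory. Its second term holds in the worst case over bounded load histories.
3) On linear plants, we show that the optimal order for linear controllers is $e^{-aT/2}$. Without an input limit, the separation between $e^{-aT}$ and $e^{-aT/2}$ also holds for the expected loss under random initial outputs and loads with a density.
4) We show that monotonicity cannot be dropped from the first lower bound. Non-monotone edge functions can make the loss after a load step arbitrarily small while dissipating almost no energy.

Sections II and III give the model and the main theorem. Section IV constructs the controller, and Section V proves the lower bounds. Section VI treats linear and unstructured controllers, and Section VII concludes.

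## II. Preliminaries and Background

### A. Notations and preliminaries

We write $|\cdot|$ for the Euclidean norm, $B_\rho$ for the closed ball of radius $\rho$ about the origin, and $(z)_+=\max(z,0)$. A scalar function is *admissible* if it vanishes at zero and its difference quotients lie between two positive constants. The monotone networks of [1] are admissible.

For a differentiable, strongly convex $U$ with convex conjugate $U^*$, let
$$G(q,\beta)=U(q)+U^*(\beta)-q^\top\beta\ \ge 0 .$$
This is the Bregman distance from $q$ to the unique point $q_\beta$ with $\nabla U(q_\beta)=\beta$.

### B. Networked system model

Consider a connected graph on $n\ge2$ nodes with incidence matrix $E$. In deviations from a nominal operating point, the closed loop is
$$
\begin{aligned}
m_i\dot y_i&=-g_i(y_i)+f_i(t)+u_i, & \dot\eta&=E^\top y,\\
u&=-E\psi(\eta)+p(-y)+r(s), & \dot s&=-y .
\end{aligned}\tag{1}
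$$
Here $m_i>0$ is an inertia, $g_i$ is an admissible damping function and $f_i$ is an unknown load. The edge feedback $\psi$, the proportional term $p$ and the integral term $r$ act coordinatewise. This is the structure of Controller Design 1 in [1].

**Example 1 (Vehicle platooning).** The vehicles of [1] satisfy $\dot x_i=\kappa_i(\lambda_i^0-x_i+u_i/\rho_i)$. Thus $m_i=\rho_i/\kappa_i$ and $g_i(y)=\rho_iy$, and the preferred velocities $\lambda_i^0$ determine the loads. The experiment there uses different $\rho_i$ and a common $\kappa_i=1$.

**Example 2 (Frequency control).** The outputs are frequency deviations, and $\psi$ is fixed by the power flow. This fits (1) once the flow is linearized, or extended smoothly to an admissible function outside a neighbourhood of the nominal angles.

## III. Problem Formulation

### A. Two design problems

**Problem E (Edge feedback).** Here $p=r=0$ and $g_i(y)=am_iy$. The design variables are admissible functions $\psi_l$.

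**Problem PI (Neural-PI control).** The $\psi_l$ are fixed and admissible, with Lipschitz derivatives. A number $a>\max_i\operatorname{Lip}(g_i)/m_i$ is given. The design variables are admissible $p_i,r_i$ such that $y\mapsto g_i(y)-p_i(-y)$ is $am_i$-Lipschitz.

Some cap on damping is needed in Problem PI, since otherwise large linear gains give any decay rate. From now on we measure time in units of $1/a$, so $a=1$.

Both problems have a common form. Put $M=\operatorname{diag}(m_i)$ and
$$v=M^{1/2}y,\qquad b=M^{-1/2}f,\qquad d(v)=M^{-1/2}\big(g(y)-p(-y)\big).$$
Let $H$ be the orthogonal complement of $M^{1/2}\mathbf 1$ in Problem E, and $\mathbb R^n$ in Problem PI. Let $\Pi$ be the orthogonal projection onto $H$. When the integrators start at zero, (1) becomes
$$\dot q=\Pi v,\qquad \dot v=-d(v)-\nabla U(q)+b(t),\qquad q\in H. \tag{2}$$
Here $\eta=E^\top M^{-1/2}q$, in Problem PI $s=-M^{-1/2}q$, and
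$$U(q)=\sum_l\int_0^{\eta_l}\psi_l+\sum_i\int_0^{s_i}r_i .$$
Every admissible controller has the following property.

> **(A)** $U$ is strongly convex on $H$ with Lipschitz gradient, $U(0)=0$ and $\nabla U(0)=0$. The map $d$ is $1$-Lipschitz, $d(0)=0$, and $v^\top d(v)>0$ for $v\ne0$.

### B. Performance criteria

**Definition 1 (Scenario).** A scenario consists of a start time $t_0\le0$, an initial state with $q(t_0)=0$ and $|v(t_0)|\le1$, and a piecewise continuous load with $|b(t)|\le1$ that is constant for $t\ge0$. It is a *step scenario* if $t_0=0$.

The bound $1$ fixes the unit of amplitude. For a fixed window length $\tau\ge1$, the *loss* is
$$L_T=\int_T^{T+\tau}|\Pi v(t)|\,dt .$$
It measures disagreement in Problem E and tracking error in Problem PI. Up to equivalence of norms, it is the continuous-time version of the disagreement loss in [1], where $T=4$ and $\tau=2$.

The *peak input* of a controller is the supremum of $|M^{-1/2}u(t)|$ over all scenarios and times. Let $J(T,F)$ be the infimum, over admissible controllers with peak input at most $F$, of the supremum of $L_T$ over all scenarios.

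### C. Main result

**Theorem 1 (Quarter-power law).** *In both Problem E and Problem PI there are constants $C,F_0$, depending only on the plant, such that for all $T\ge0$ and $F\ge F_0$,*
$$\tfrac1{200}\max\{e^{-T},F^{-1/4}e^{-T/2}\}\ \le\ J(T,F)\ \le\ C\max\{e^{-T},F^{-1/4}e^{-T/2}\}.$$
*For each $F$, a single controller attains the upper bound for all $T$.*

*If the input limit is replaced by a sufficiently large bound $K$ on the slopes of the trained $\psi_l$ or $r_i$, the optimal order is $\max\{e^{-T},K^{-1/8}e^{-T/2}\}$, up to plant-dependent constants.*

**Remark 1 (Cost of the improvement).** The doubled exponent lasts until $T\approx\frac12\ln F$. After that only a factor of order $F^{1/4}$ is gained. Large improvements therefore require very large inputs or slopes, whatever the number of neurons.

The next two sections prove Theorem 1.

## IV. A Two-Slope Controller with Optimal Settling Error

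### A. Structured controller design

**Controller Design 1 (Two slopes).** For $k,c_0>0$, let $\delta=c_0/k$ and
$$\sigma(z)=kz+k^2\big[(z-\delta)_+-(-z-\delta)_+\big].$$
In Problem E take $\psi_l=\sigma$. In Problem PI take $r_i=\sigma$ and $p_i(z)=m_iz+g_i(-z)$.

Both choices are admissible and give $d(v)=v$. The function $\sigma$ is a monotone network of [1] with two neurons on each side of the origin. Its inner slope balances the load. Its outer slope reflects large motions while storing little energy on average.

We analyze this design for a more general $d$, which also shows its robustness to uncertain nodes.

**Theorem 2 (Two-phase decay).** *Suppose that the trained $\psi_l$ or $r_i$ equal $\sigma$, and that $d$ acts coordinatewise with $d(0)=0$ and difference quotients in $[1,1+\Delta]$. For every sufficiently large $c_0$ there are $C,k_0$ such that, for $k\ge k_0$ and every scenario,*
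$$|v|\le C,\qquad |q|\le C/k,\qquad |\nabla U(q)|\le Ck\qquad(t\ge t_0),\tag{3}$$
$$|\Pi v(t)|\le C\max\big\{e^{-t},\,k^{-1/4}e^{-(1-C\Delta/k)t/2}\big\}\qquad(t\ge0).\tag{4}$$

**Remark 2 (Robustness).** The case $\Delta>0$ covers heterogeneous nonlinear nodes whose damping ratios are at least the nominal one. For $t\le k$, the bound (4) changes only by a constant factor.

### B. Proof of the two-phase decay

In this subsection $C$ may depend on the plant, $\Delta$ and $c_0$. It does not depend on $k$, on time or on the scenario, and $k$ is taken sufficiently large.

Let $z=Zq$ collect the arguments of the functions $\sigma$. The matrix $Z$ is $E^\top M^{-1/2}$ or $-M^{-1/2}$, and is injective on $H$. With $e_j=(|z_j|-\delta)_+$, write
$$U=U_1+\Phi,\qquad U_1=\tfrac k2|Zq|^2+U_0(q),\qquad \Phi=\tfrac{k^2}2\sum_je_j^2 .$$
Here $U_0$ is the potential of the fixed edges, which is zero in Problem E. It is convex with bounded, Lipschitz Hessian. Hence $U_1$ is $\alpha k$-strongly convex, where $\alpha>0$ depends only on $Z$.

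**Lemma 1 (Bounded energy).** *In every scenario, $W_0=\frac12|v|^2+U(q)\le C$ for all $t\ge t_0$, and (3) holds.*

*Proof.* Since $|q|^2\le CW_0/k$, the function $V_0=W_0+\frac12q^\top v$ lies between $W_0/2$ and $2W_0$. Using $v^\top d(v)\ge|v|^2$ and $q^\top\nabla U\ge U$,
$$
\begin{aligned}
\dot V_0&=(v+\tfrac12q)^\top(b-d(v))+\tfrac12|\Pi v|^2-\tfrac12q^\top\nabla U\\
&\le-\tfrac12W_0+Ck^{-1/2}W_0+C\sqrt{W_0}.
\end{aligned}
$$
The right side is negative when $W_0$ exceeds a constant, and $W_0(t_0)\le\frac12$. Thus $W_0\le C$. In particular $\Phi\le C$, so $e_j\le C/k$, and (3) follows. ∎

For $t\ge0$ the load is constant, and we locate its equilibrium. There is a unique $v^*\in H^\perp$ with $b-d(v^*)\in H$, because $\dim H^\perp\le1$ and $d$ is strongly increasing. It satisfies $|v^*|^2\le v^{*\top}d(v^*)=v^{*\top}b$, so $|v^*|\le1$.

Define $q^*$ by $\nabla U_1(q^*)=b-d(v^*)$. Then $|q^*|\le(2+\Delta)/(\alpha k)$, independently of $c_0$. We take $c_0$ so large that $|(Zq^*)_j|\le\delta/2$ for every $j$. Then $(q^*,v^*)$ is an equilibrium of (2). Put
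$$\tilde q=q-q^*,\qquad \tilde v=v-v^*,\qquad P=U_1(q)-U_1(q^*)-\nabla U_1(q^*)^\top\tilde q,$$
$$W=\tfrac12|\tilde v|^2+P+\Phi,\qquad R=\sqrt{2W}.$$
Lemma 1 gives $R\le C$. Write $d(v)-d(v^*)=(I+\Gamma)\tilde v$, where $\Gamma(t)$ is diagonal with entries in $[0,\Delta]$. Then
$$\dot W=-\tilde v^\top(I+\Gamma)\tilde v,\qquad
\tfrac{d}{dt}\,\tilde q^\top\tilde v=|\Pi\tilde v|^2-\tilde q^\top(I+\Gamma)\tilde v-\tilde q^\top\nabla(P+\Phi).\tag{5}$$
The second relation is the virial identity. The margin $\delta/2$ gives
$$\tilde q^\top\nabla\Phi\ \ge\ k^2\sum_je_j\,(e_j+\delta/2).\tag{6}$$

**Lemma 2 (Decay at half rate).** *We have $\int_0^\infty R\,dt\le8R(0)$, and $R(t)\le CR(t')e^{-(1-C\Delta/k)(t-t')/2}$ for $t\ge t'\ge0$.*

*Proof.* Since $|\tilde q|^2\le CW/k$, the function $V=W+\frac12\tilde q^\top\tilde v$ lies between $W/2$ and $2W$. Taylor's formula gives $\tilde q^\top\nabla P\ge2P-C|\tilde q|^3$, and (6) gives $\tilde q^\top\nabla\Phi\ge2\Phi$. Completing the square,
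$$-\tilde v^\top\Gamma\tilde v-\tfrac12\tilde q^\top\Gamma\tilde v\le\tfrac{\Delta}{16}|\tilde q|^2.$$
By (5), therefore,
$$\dot V\le-V+C|\tilde q|^3+\tfrac\Delta{16}|\tilde q|^2\le-\big(1-C\Delta/k-C|\tilde q|/k\big)V.\tag{7}$$
For large $k$ this implies $\dot V\le-V/2$. Hence $R(t)\le2R(0)e^{-t/4}$, which proves the first claim and shows that $\int_0^\infty|\tilde q|\,dt\le C$. Integrating (7) now proves the second. ∎

**Lemma 3 (Decay at full rate).** *For all $t\ge0$,*
$$R(t)\le e^{16R(0)/c_0}\big(R(0)e^{-t}+Ck^{-1/2}\big).\tag{8}$$

*Proof.* By uniqueness of solutions, either $R\equiv0$ or $R>0$ throughout. Assume the latter.

By (3), $2P\le Ck|\tilde q|^2\le C/k$. Also $2P\le R^2$, so $2P\le Ck^{-1/2}R$. Since $e_j\le R/k$, inequality (6) gives
$$2\Phi\le\frac Rk\,k^2\sum_je_j\le\frac{2R}{c_0}\,\tilde q^\top\nabla\Phi .$$
By (5), $R\dot R\le-|\tilde v|^2=-R^2+2P+2\Phi$. Consequently
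$$\dot R\le-R+Ck^{-1/2}+\tfrac2{c_0}\,\tilde q^\top\nabla\Phi .$$

The virial identity removes the last term. Because $\tilde q^\top\nabla P\ge0$, it yields
$$\tfrac d{dt}\,\tilde q^\top\tilde v\le R^2+C/k-\tilde q^\top\nabla\Phi.$$
The function $Y=R+\frac2{c_0}\tilde q^\top\tilde v$ thus satisfies $|Y-R|\le C/k$ and
$$\dot Y\le-\big(1-\tfrac2{c_0}R\big)Y+Ck^{-1/2}.$$
Grönwall's inequality and $\int_0^\infty R\,dt\le8R(0)$ give (8). ∎

*Proof of Theorem 2.* Lemma 1 proves (3). Let $t_1=\frac12\ln k$. For $t\le t_1$, Lemma 3 gives $R(t)\le Ce^{-t}$. For $t\ge t_1$, Lemma 2 gives
$$R(t)\le Ck^{-1/2}e^{-(1-C\Delta/k)(t-t_1)/2}\le Ck^{-1/4}e^{-(1-C\Delta/k)t/2}.$$
Finally, $|\Pi v|=|\Pi\tilde v|\le R$. ∎

## V. Lower Bounds for All Monotone Controllers

In Problem E we have $d(v)=v$. Projecting a scenario onto $H$ then gives a scenario with the same $q$, input and loss. In both problems we may therefore identify $H$ with $\mathbb R^N$ and take $\Pi=I$, as we do in all remaining proofs. Define
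$$\Omega=\{q:\ G(q,\beta)\le\tfrac1{64}\text{ for some }|\beta|\le\tfrac12\}.$$
Under (A), this set is compact and has nonempty interior.

**Theorem 3 (Limits of monotone feedback).** *Consider (2) on $\mathbb R^N$ with $\Pi=I$, and assume (A).*

*(i) Every scenario has $L_T\ge\frac1{18}e^{-T}|v(0)|$.*

*(ii) If $F\ge1$ and $|\nabla U|\le F$ on $\Omega$, the supremum of $L_T$ over all scenarios is at least $\frac1{200}F^{-1/4}e^{-T/2}$.*

**Remark 3 (Centralized controllers).** Neither $U$ nor $d$ needs to be separable. The theorem also covers fully coupled controllers built from gradients of convex networks, as in [2], whenever they satisfy (A). They cannot improve the order achieved by Controller Design 1.

### A. A small loss implies proximity to an equilibrium

The loss involves only the outputs. The next lemma shows that, by convexity, it also controls the energy stored in the integrators. The constants do not depend on the slopes of the controller.

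**Lemma 4 (Window estimate).** *For any scenario, let $\varepsilon=\int_T^{T+1}|v|\,dt$, and let $b$ be the final load. There is $\beta$ with $|\beta-b|\le8\varepsilon$ such that*
$$\tfrac12|v(t)|^2+G(q(t),\beta)\le50\,\varepsilon^2\qquad(T\le t\le T+1).$$

*Proof.* All integrals are over $[T,T+1]$. The weight $\chi(t)=6(t-T)(T+1-t)$ vanishes at both ends and satisfies $\int\chi=1$, $0\le\chi\le\frac32$ and $|\dot\chi|\le6$. Set
$$\beta=\int\chi\,\nabla U(q),\qquad \bar q=\int\chi\,q .$$
By (2) and integration by parts, $\beta-b=\int(\dot\chi v-\chi d(v))$. Thus $|\beta-b|\le8\varepsilon$.

Jensen's inequality and the identity $U^*(\nabla U(q))=q^\top\nabla U(q)-U(q)$ give
$$\int\chi\,G(q,\beta)\le\int\chi\,(q-\bar q)^\top\nabla U(q).$$
Substitute $\nabla U=b-\dot v-d(v)$. The term containing $b$ integrates to zero. Integrating by parts and using $|q-\bar q|\le\varepsilon$,
$$\int\chi\,G(q,\beta)\le\int\chi|v|^2+\int(q-\bar q)^\top\big(\dot\chi v-\chi d(v)\big)\le\tfrac32\int|v|^2+8\varepsilon^2 .$$

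Now let $W_\beta=\frac12|v|^2+G(q,\beta)$. For all $t\ge0$,
$$|\dot W_\beta|=|v^\top(b-\beta-d(v))|\le|v|^2+8\varepsilon|v|.\tag{9}$$
Let $\bar R$ be the maximum of $\sqrt{2W_\beta}$ on the window, so that $\int|v|^2\le\bar R\varepsilon$. Then
$$\tfrac12\bar R^2\le\int\chi W_\beta+\int|\dot W_\beta|\le\tfrac{13}4\bar R\varepsilon+16\varepsilon^2 ,$$
which forces $\bar R\le10\varepsilon$. ∎

*Proof of Theorem 3(i).* By (9), $R_\beta=\sqrt{2W_\beta}$ satisfies $\dot R_\beta\ge-R_\beta-8\varepsilon$ while it is positive. Hence $e^t(R_\beta+8\varepsilon)$ is nondecreasing from time $0$ until time $T$ or the first zero of $R_\beta$, whichever comes first. At that time $R_\beta\le10\varepsilon$. Therefore $|v(0)|\le R_\beta(0)\le18\varepsilon e^T$, and $\varepsilon\le L_T$. ∎

### B. The effect of limited actuation

For part (ii) we compare phase-space volumes. The first step is that bounded loads reach a set of full dimension.

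**Lemma 5 (Reachable states).** *Every point of $\Omega\times B_{1/8}$ is the state at time $0$ of a scenario, whose final load may be chosen freely in $B_1$.*

The proof is in Appendix A. By Liouville's formula, this set cannot lose volume too quickly. By Lemma 4, a small loss confines its image to a thin layer around the graph of $\nabla U$. We measure the layer using Minty's parametrization of a monotone graph [11], in the spirit of the Brøndsted–Rockafellar estimate [12].

*Proof of Theorem 3(ii).* Let $\varepsilon$ be the supremum of $L_T$. We may assume $\varepsilon\le\frac1{200}$.

*Step 1: the volume cannot be small.* Append $\dot b=0$ to (2). Let $A_T$ be the image of $A=\Omega\times B_{1/8}\times B_{1/8}$ under the time-$T$ flow in the variables $(q,v,b)$. For smooth data the divergence is $-\operatorname{div}d\ge-N$. Hence, with $\omega$ the volume of the unit ball,
$$\operatorname{vol}A_T\ge e^{-NT}\operatorname{vol}A=e^{-NT}\,64^{-N}\omega^2\operatorname{vol}\Omega.\tag{10}$$
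For Lipschitz data, mollify $d$ and $\nabla U$. The mollified flows obey the same volume bound and converge uniformly on $A$. Every neighbourhood of the compact set $A_T$ therefore satisfies the bound, and (10) follows.

*Step 2: a shear moves the positions into $\Omega$.* By Lemmas 4 and 5, each $(q,v,b)\in A_T$ has a vector $\beta$ with
$$|v|\le10\varepsilon,\qquad|\beta-b|\le8\varepsilon,\qquad G(q,\beta)\le50\varepsilon^2\le\tfrac1{800}.\tag{11}$$
In particular $|\beta|\le\frac12$. Put $\theta=1/(16F)$ and $x=q+\theta b$.

Move along the segment from $q$ to $x$, whose length is at most $1/(128F)$. As long as $G(\cdot,\beta)\le\frac1{64}$, the point is in $\Omega$, so the gradient of $G(\cdot,\beta)$ has norm at most $F+\frac12\le\frac32F$. Since $\frac1{800}+\frac3{256}<\frac1{64}$, the level $\frac1{64}$ is never reached. Hence $x\in\Omega$.

*Step 3: $x$ almost determines $b$.* Take two points of $A_T$ with the same $x$, and let $h=|b_1-b_2|$. Then $q_2-q_1=\theta(b_1-b_2)$. By (11) and $G\ge0$,
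$$
\begin{aligned}
\theta h(h-16\varepsilon)&\le(q_2-q_1)^\top(\beta_1-\beta_2)\\
&=G(q_1,\beta_1)+G(q_2,\beta_2)-G(q_1,\beta_2)-G(q_2,\beta_1)\le100\varepsilon^2 .
\end{aligned}
$$
Thus $h\le16\varepsilon+10\varepsilon/\sqrt\theta\le56\sqrt F\,\varepsilon$.

*Step 4: comparison.* The map $(q,v,b)\mapsto(x,v,b)$ preserves volume. For each $x\in\Omega$, the variable $v$ lies in a ball of radius $10\varepsilon$, and $b$ lies in a ball of radius $56\sqrt F\varepsilon$. By Fubini's theorem,
$$\operatorname{vol}A_T\le(560\sqrt F\,\varepsilon^2)^N\omega^2\operatorname{vol}\Omega .$$
Together with (10), this gives $35840\sqrt F\,\varepsilon^2\ge e^{-T}$. The claim follows because $35840<200^2$. ∎

### C. Proof of the quarter-power law

*Proof of Theorem 1.* For the upper bound, apply Theorem 2 with $\Delta=0$. By (3), the peak input is at most $C_1k$ for a plant-dependent $C_1$. Choose $k=F/C_1$ and integrate (4) over the window.

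For the lower bound, apply Theorem 3(i) to a step scenario with $|\Pi v(0)|=1$. By Lemma 5, each state $(q,0)$ with $q\in\Omega$ occurs in some scenario, and there $M^{-1/2}u=-\nabla U(q)$. A peak input of at most $F$ therefore implies $|\nabla U|\le F$ on $\Omega$, so Theorem 3(ii) applies as well.

Under a slope bound $K$, take $k=\sqrt{K/2}$ for the upper bound. For the lower bound, $\nabla U$ is $CK$-Lipschitz. Since $G(\cdot,\beta)\ge0$, the descent lemma gives $|\nabla U(q)-\beta|^2\le2CK\,G(q,\beta)$. Hence $|\nabla U|\le C'\sqrt K$ on $\Omega$, and Theorem 3 applies with $F=C'\sqrt K$. ∎

## VI. Comparison with Linear and Unstructured Controllers

### A. Linear controllers

Call the plant *linear* if the $g_i$ and any fixed $\psi_l$ are linear.

**Theorem 4 (Limit of linear feedback).** *Consider Problem E or PI with a linear plant. For every linear admissible controller and every $T\ge0$, some step scenario has $L_T\ge\frac1{37}e^{-T/2}$. Conversely, one linear controller with finite peak input has $L_T\le Ce^{-T/2}$ for all scenarios and all $T$.*

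*Proof.* Write $d(v)=Dv$ and $\nabla U(q)=Sq$, where $\|D\|\le1$. In a step scenario $\ddot v+D\dot v+Sv=0$. The $2N$ roots of $\det(\lambda^2I+\lambda D+S)$ sum to $-\operatorname{tr}D\ge-N$, so one of them has $\operatorname{Re}\lambda\ge-\frac12$.

Choose a unit vector $\phi\in\mathbb C^N$ with $\phi^\top(\lambda^2I+\lambda D+S)=0$. Then $\zeta=\phi^\top(\dot v+(\lambda I+D)v)$ satisfies
$$\dot\zeta=\lambda\zeta,\qquad\zeta(0)=\phi^\top(b+\lambda v(0)).$$
With $\chi$ as in Lemma 4, integration by parts gives
$$\zeta(T)=\int_T^{T+1}\!\chi\, e^{-\lambda(t-T)}\zeta\,dt=\int_T^{T+1}\!e^{-\lambda(t-T)}\phi^\top\big((2\lambda\chi-\dot\chi)I+\chi D\big)v\,dt .$$
Hence $|\zeta(T)|\le e^{1/2}(7.5+3|\lambda|)L_T$, and so
$$L_T\ge\frac{|\phi^\top(b+\lambda v(0))|}{13(1+|\lambda|)}\,e^{-T/2}.\tag{12}$$
Some real unit vector $w$ has $|\phi^\top w|\ge1/\sqrt2$. Taking $(b,v(0))=(w,0)$ or $(0,w)$ makes the fraction at least $1/(26\sqrt2)>1/37$.

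For the converse, replace $\sigma(z)$ by $kz$ for a fixed large $k$. The energy bound of Lemma 1 and the proof of Lemma 2 hold with $\Phi=0$ and $\Delta=0$. ∎

On a linear plant, the ratio of the best linear to the best monotone worst-case loss is therefore of order $\min\{e^{T/2},F^{1/4}\}$ for large $F$.

### B. The value of the training problem

Training in [1] minimizes an average over sampled step scenarios. The two exponents persist for such averages, and for a quadratic loss the optimal value is explicit.

**Corollary 1 (Optimal training loss).** *Consider Problem E or PI with no limit on the peak input or on the slopes of the trained $\psi_l$ or $r_i$.*

*(i) Draw $(v(0),b)$ in a step scenario from a distribution with a density. The infimum of $\mathbb E L_T$ over admissible controllers is of order $e^{-T}$. On a linear plant, the infimum over linear admissible controllers is of order $e^{-T/2}$. The constants depend only on the plant and the distribution.*

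*(ii) For each step scenario, the infimum of $\int_T^\infty|\Pi v|^2dt$ over admissible controllers equals $\frac12e^{-2T}|\Pi v(0)|^2$. Controller Design 1 approaches this value uniformly over step scenarios.*

*Proof.* (i) For the first claim, combine Theorem 3(i) with Theorem 2 for $k\ge\max\{k_0,e^{2T}\}$.

For the second, the upper bound is in Theorem 4. Because the distribution has a density, $c\mapsto\mathbb E|c^\top(b,v(0))|$ is a norm on $\mathbb C^{2N}$. The vector $(\phi,\lambda\phi)/(1+|\lambda|)$ has length at least $1/\sqrt2$, so (12) gives the lower bound.

(ii) The energy $W_b=\frac12|v|^2+G(q,b)$ tends to zero by LaSalle's principle [13]. It satisfies $-\dot W_b=v^\top d(v)\le|v|^2\le2W_b$. Hence
$$\int_T^\infty|v|^2dt\ge W_b(T)\ge\tfrac12e^{-2T}|v(0)|^2 .$$
Under Controller Design 1 the integral equals $R(T)^2/2$, and $R(0)^2=|v(0)|^2+O(1/k)$. In (8), let $k\to\infty$ and then $c_0\to\infty$. ∎

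The loss in [1] also penalizes short gaps between vehicles. By (3), the gaps stay within $O(1/k)$ of their nominal values, so that penalty vanishes for large $k$.

### C. Unstructured controllers

Without monotonicity, a small loss need not mean that the network has settled.

**Proposition 1 (Small loss without dissipation).** *In Problem E, fix $T$, $\tau$ and $\gamma>0$. There is a smooth, odd, Lipschitz, non-monotone edge function such that every step scenario has $L_T\le\gamma$, while the energy $\frac12|\Pi v|^2+U(q)$ at time $T+\tau$ is within $\gamma$ of its initial value.*

The proof is in Appendix B. The edges hold the energy where the loss cannot detect it. Lemma 4 excludes this for admissible controllers, which gives a reason to impose monotonicity in addition to stability.

## VII. Conclusion

For edge feedback with a common damping ratio, and for communication-free neural-PI control with capped damping, we have found the optimal worst-case settling error up to plant-dependent constants. On linear plants, monotone nonlinearity doubles the decay exponent for a time logarithmic in the available actuation. A function with two slopes is optimal in order.

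The results concern continuous-time dynamics and late-time error. They do not cover costs that integrate the control effort, or the controller of [1] that exchanges marginal costs. The quarter-power lower bound uses loads that fluctuate before time $0$, and we do not know whether step scenarios alone force it. The optimal law for a prescribed set of unequal damping ratios is also open.

## Appendix

### A. Proof of Lemma 5

Let $G(q_1,\beta)\le\frac1{64}$, $|\beta|\le\frac12$ and $|v_1|\le\frac18$. Any $C^1$, piecewise $C^2$ path solves (2) for the load
$$b=\ddot q+d(\dot q)+\nabla U(q).$$
We construct a path from $(0,0)$ to $(q_1,v_1)$ with $|b|\le1$, in three pieces.

For the first piece, apply the constant load $\beta$. LaSalle's principle, with the energy $\frac12|v|^2+G(q,\beta)$, shows that the state tends to $(q_\beta,0)$.

For the last piece, solve $\ddot z+\dot z+\nabla U(z)=\beta$ with $z(0)=q_1$ and $\dot z(0)=-v_1$. This state also tends to $(q_\beta,0)$. Its energy never exceeds $\frac3{128}$, so $|\dot z|\le\frac14$. The reversed path $q(t)=z(-t)$, $t\le0$, ends at $(q_1,v_1)$. It requires the load $\beta+\dot q+d(\dot q)$, whose norm is at most $1$.

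Truncate both pieces close to $(q_\beta,0)$, and join them over one unit of time by the cubic that matches positions and velocities. As the endpoints approach $(q_\beta,0)$, the load on this middle piece tends uniformly to $\beta$. It therefore lies in $B_1$ for sufficiently late truncations. The load for $t\ge0$ does not affect the state at time $0$. ∎

### B. Proof of Proposition 1

For $\epsilon,h>0$, use $\psi_l(z)=\epsilon z/(z^2+h^2)$ on each of the $n_e$ edges. Its primitive is $\frac\epsilon2\ln(1+z^2/h^2)\ge0$, and $z\psi_l(z)\le\epsilon$.

Let $T'=T+\tau$ and $W_0=\frac12|v|^2+U(q)$. Since $\dot W_0=-|v|^2+b^\top v\le\frac14$, we have $W_0\le\bar W:=\frac12+\frac{T'}4$ on $[0,T']$. It follows that $|\eta_l|\le he^{\bar W/\epsilon}$. For fixed $\epsilon$, then, $q\to0$ as $h\to0$, uniformly on $[0,T']$ and over step scenarios, while $v$ stays bounded.

Integrating $\frac d{dt}\,q^\top v$ gives
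$$\int_0^{T'}\!|v|^2dt=\big[q^\top v\big]_0^{T'}+\int_0^{T'}\!\Big(q^\top(v-b)+\sum_l\eta_l\psi_l(\eta_l)\Big)dt\le n_e\epsilon T'+o(1).$$
Moreover,
$$L_T^2\le\tau\int_0^{T'}|v|^2dt,\qquad W_0(T')-W_0(0)=b^\top q(T')-\int_0^{T'}|v|^2dt .$$
Choosing first $\epsilon$ and then $h$ small proves both claims. ∎
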